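# Sparse Linear Bandits Need Feature Feedback or Polynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear reward with $k$ relevant features out of $d$ can be written down in about $k\log d$ bits. When users point out relevant features, it can also be learned with memory that depends only logarithmically on $d$. We prove that this is impossible from rewards alone. Every algorithm that keeps at most $d^{1/11}$ bits between rounds does essentially no better than random guessing for $d^{\Omega(\log k)}$ rounds. This holds with two actions per round, noiseless rewards, polynomially bounded integer features, and action sets fixed in advance. It uses no computational assumption. The lower bound also covers online sparse regression and the learning of sparse halfspaces. To our knowledge, it is the first lower bound for memory-limited sparse linear prediction that is superpolynomial in $d$.

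## 1 Introduction

In a linear bandit problem, a learner repeatedly chooses an action described by a feature vector $x_t\in\mathbb R^d$ and receives the reward
$$y_t=\langle x_t,\theta_*\rangle+\eta_t ,$$
where $\theta_*$ is unknown and $\eta_t$ is zero-mean noise. Often $d$ is very large while only $k\ll d$ coordinates of $\theta_*$ are nonzero. A large dimension has two costs. Regret grows with $d$, and so does the amount of data that the algorithm must store and update.

Oswal, Bhargava and Nowak (2019) removed both costs by letting users mark relevant features. Their algorithm works only in the marked coordinates and has regret of order $k\sqrt T$. For the first cost, some extra information is known to be necessary, since the minimax regret from rewards alone is of order $\sqrt{kdT}$. This paper asks whether it is also necessary for the second:

*Can a learner that sees only rewards use memory polynomial in $k$ and $\log d$, if we allow its regret to depend polynomially on $d$?*

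There are two natural strategies, and each fails one of the requirements.

1. Keep a weight for every feature, as gradient descent and Winnow do. The learning time is polynomial, but the memory is linear in $d$.
2. Try sparse models one after another. The memory is small, but the learning time is about $d^k$.

For well-behaved independent data, both requirements can be met at once (Steinhardt and Duchi, 2015; Steinhardt, Valiant and Wager, 2016). We show that in general they cannot. The table lists what is achievable on our hard instances. Here $p$ is the probability that a relevant feature is marked.

| Feedback | Memory in bits | Regret |
|---|---|---|
| Rewards and relevant features | $O(k^2\log (dT))$ | $\tilde O(k\sqrt T+1/p)$ (Theorem 2) |
| Rewards | $O(d\log d)$ | $\mathrm{poly}(d)$ (Perceptron) |
| Rewards | $O(k\log d)$ | at most $2(d+1)^k$ (enumeration) |
| **Rewards** | **at most $d^{1/11}$** | **at least $(1-o(1))T$ for all $T\le d^{c\log k}$ (Theorem 3)** |

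Feature feedback thus reduces the memory needed for polynomial regret from a power of $d$ to a power of $\log d$.

### 1.1 Motivating Application

Consider a news service that keeps a separate model for each reader. The vocabulary is huge, while a given reader cares about a few words. Oswal et al. could not run the standard OFUL algorithm on a vocabulary of 47,781 words because of the matrix it maintains. With many readers, even one weight per word is expensive. One would like each profile to be about as small as the model it eventually learns.

The obstacle is that word usage drifts. A few words may predict a reader's ratings perfectly for an hour or a month without being the words the reader cares about. Our construction contains such temporary explanations at many time scales. A learner with small memory cannot separate them from the permanent one.

### 1.2 Definitions

In round $t$ the learner is shown a finite set $\mathcal X_t\subset\mathbb R^d$ and picks $x_t\in\mathcal X_t$. The sets are fixed before the interaction begins. The regret is
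$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta_*\rangle-\langle x_t,\theta_*\rangle\Big).$$
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\tilde O$ hides powers of $\log(dT)$. Two random variables are *$\varepsilon$-close* if their laws are within $\varepsilon$ in total variation.

### 1.3 Related Work

Abbasi-Yadkori, Pál and Szepesvári (2011) proved $\tilde O(d\sqrt T)$ regret for OFUL, and in 2012 they obtained $\tilde O(\sqrt{kdT})$ under sparsity. Kuzborskij, Cella and Cesa-Bianchi (2019) reduce the memory of OFUL by sketching, though it stays at least linear in $d$. For supervised learning, Langford, Li and Zhang (2009) and Tai et al. (2018) avoid storing a dense weight vector by truncating or sketching it.

The closest lower bound is due to Steinhardt and Duchi (2015). At fixed accuracy, sparse regression with $M$ bits needs roughly $kd/M$ samples, and roughly that many suffice in their well-conditioned stochastic model. Brown, Bun and Smith (2022) prove memory bounds for sparse classifiers that weaken as the number of examples grows. Neither result excludes learning from polynomially many examples. Peng and Rubinstein (2023) learn from $n$ experts with polylogarithmic memory and regret about $\sqrt{nT}$. For sparse models, $n$ is about $d^k$.

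Superpolynomial bounds are known for parities (Raz, 2016) and sparse parities (Kol, Raz and Tal, 2017). They rely on the near-orthogonality of different parities, which real linear functions lack. For dense continuous problems with subquadratic memory, see Sharan, Sidford and Valiant (2019), Blanchard (2024), and Menart, Nikolov and Shamir (2026). Those bounds are polynomial in $d$ at inverse-polynomial accuracy.

Our proof borrows several ideas:

- Nested epochs with one secret per level appear in Blanchard (2024).
- Lemma 2 is the density-restoring partition of Göös, Pitassi and Watson (2017); see also Coretti et al. (2018).
- Lemma 3 is a second-moment calculation of the kind used for spread measures by Mossel et al. (2022).
- The feature values follow the secret-sharing scheme of Benaloh and Leichter (1988), and we analyze them with unique-neighbor expansion (Sipser and Spielman, 1996).

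## 2 Model for Memory and Feature Feedback

**Assumption 1 (Sparsity and scale).** The vector $\theta_*$ has at most $k$ nonzero entries, and $\|\theta_*\|_2\le d$. Every action satisfies $\|x\|_2\le d$ and $|\langle x,\theta_*\rangle|\le1$. The noise is conditionally 1-sub-Gaussian.

The norm bounds affect the regret of OFUL only through logarithms. They exclude hardness that comes from extreme numerical precision.

**Assumption 2 (Memory).** Between rounds the learner keeps a state in $\{0,1\}^M$. Its action is a function of the round number, the state and $\mathcal X_t$. Its next state is a function of these and of the feedback in that round. Both functions may read a random string that is independent of the instance.

Computation and workspace within a round are unrestricted, and the random string is free. This only strengthens a lower bound.

**Assumption 3 (Feature feedback).** After each round the learner sees a set $\mathcal I_t$ of at most $\ell$ marked features. If it plays a uniformly random action, each relevant feature is marked with conditional probability at least $p$.

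The marks are *clean* if they contain only relevant features, as in the basic model of Oswal et al. At the other extreme, marking all $d$ features is the same as giving no feature feedback.

## 3 Algorithm

We first confirm that feature feedback permits small memory when memory is counted in bits. We use two facts about ridge regression.

**Theorem 1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). *Let $G_t=\lambda I+\sum_{s\le t}x_sx_s^\top$ and $\hat\theta_t=G_t^{-1}\sum_{s\le t}y_sx_s$. With probability at least $1-\delta$, for all $t$,*
$$\|\hat\theta_t-\theta_*\|_{G_t}\le\sqrt{2\log(1/\delta)+\log\det(G_t/\lambda)}+\sqrt\lambda\,\|\theta_*\|_2 .$$
*Moreover, $\sum_{t\le T}\min\{1,\|x_t\|^2_{G_{t-1}^{-1}}\}\le2\log\det(G_T/\lambda)$.*

Algorithm 1 is the explore-then-commit strategy discussed by Oswal et al., with rounding added.

> **Algorithm 1 (Rounded OFUL on marked features).**
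> 1. Play uniformly random actions for $T_0=\lceil8\log(dT)/p\rceil$ rounds and record the marked features. Let $q$ be their number.
> 2. From then on, restrict actions to these features and round their entries toward zero to multiples of $1/(d^2T)$. Round rewards to multiples of $1/T$.
> 3. Maintain $G_t$ and $\sum_s y_sx_s$ for the rounded data, with $\lambda=d^{-2}$.
> 4. Play the action whose rounded vector $x$ maximizes $\langle x,\hat\theta_{t-1}\rangle+\beta\|x\|_{G_{t-1}^{-1}}$, where $\beta=3+\sqrt{2\log T+q\log(1+Td^4)}$.
> 5. If a reward ever exceeds $T+1$ in absolute value, stop updating.

**Theorem 2.** *Let $\bar q=k$ if the marks are clean, and $\bar q=\ell T_0$ otherwise. Under Assumptions 1 and 3, Algorithm 1 uses $O(\bar q^2\log(dT))$ bits and*
$$\mathbb E R_T=O\big((\bar q\sqrt T+1/p)\log(dT)\big).$$

The proof is routine and appears in Appendix C.

## 4 Regret Analysis

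### 4.1 Regret Lower Bound with Limited Memory

Our main result is the following.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k_0\le k\le d$ and $T\le d^{c\log k}$. For every randomized learner with $M\le d^{1/11}$ bits, there is an instance satisfying Assumption 1 on which*
$$\mathbb E R_T\ \ge\ \big(1-d^{-1/600}\big)\,T .$$
*In this instance:*

1. *$\theta_*$ is a nonnegative integer vector with $\|\theta_*\|_1\le k$.*
2. *Each action set is $\{x,-x\}$ for an integer vector $x$ with $\|x\|_\infty\le d^{1/10}$.*
3. *Rewards are noiseless and equal to $\pm1$.*

*The bound holds even if every round marks all relevant features, within a set of at most $d^{2/5}$ marks.*

Tossing a coin has expected regret exactly $T$ on such an instance. So the learner gains almost nothing over guessing, although $\theta_*$ fits in $O(k\log d)$ bits. The theorem answers the question in the introduction, even if the dependence on $k$ is allowed to be arbitrary.

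**Corollary 1.** *Let $f$ be any function and let $a,\epsilon>0$. Without feature feedback, no algorithm has both memory $f(k)\,d^{1/12}\log^aT$ and expected regret at most $f(k)\,d^aT^{1-\epsilon}$ for all $k,d,T$.*

*Proof.* Fix $k\ge k_0$ with $c\log k>1+(a+1)/\epsilon$, and put $T=\lceil d^{(a+1)/\epsilon}\rceil$. For large $d$, the memory is below $d^{1/11}$ and the claimed regret is at most $f(k)T/d$. This contradicts Theorem 3. ∎

With actions $\pm x$, the reward reveals the label $\langle x,\theta_*\rangle$. Any online predictor can therefore be used as a bandit learner by playing the sign of its prediction. This gives a result for supervised learning.

**Corollary 2.** *In the setting of Theorem 3, every online classifier with $d^{1/11}$ bits makes at least $(1-d^{-1/600})T/2$ expected mistakes on some noiselessly labeled sequence. The same lower bound holds for the cumulative squared loss of online regression.*

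Oswal et al. also consider users who mark irrelevant features. For $k_0\le k\le\ell\le d$, apply Theorem 3 in dimension $\ell$ and pad with zeros. With $p=1$ and $\ell$ marks per round, $\ell^{1/11}$ bits then force linear regret for $\ell^{c\log k}$ rounds. By Theorem 2, $\tilde O(\ell^2)$ bits give regret $\tilde O(\ell\sqrt T)$. *The memory needed is therefore polynomially related to the number of marks per round.*

It also matters that the marks identify the true features. An explanation that is correct only for the current item does not help.

**Corollary 3.** *Theorem 3 remains true if, after each round, the learner is also given a suitably chosen nonnegative integer vector $\theta_t$ with $\|\theta_t\|_1\le k$ that predicts the rewards of both current actions exactly.*

#### 4.1.1 Proof Sketch of Main Result

We build a network with $H+1$ layers of hidden variables, where $H=\Theta(\log k)$. The label is one variable in the first layer. A *rule* is a feature equal to one variable minus the sum of a constant number of variables in the next layer. Variables in the last layer are features themselves. Adding the rules along a tree of depth $H$ recovers the label from at most $k$ features.

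Every variable outside the last layer has one permanent rule and many temporary ones. The permanent rules define $\theta_*$. Temporary rules are redrawn regularly, and each layer changes $w=d^{\Omega(1)}$ times faster than the one above. The whole process lasts $w^H=d^{\Omega(\log k)}$ rounds.

To keep a tree valid, the learner needs the permanent rules of its variables in the fast layers. Identifying one takes many redraws. Before that can finish, the layer above changes, and different variables are needed. The learner can memorize permanent rules for a few variables in advance, but by expansion, freshly drawn rules mostly lead elsewhere.

Formally, we pass through the layers from the top. At each layer we extract a small set of variables that the learner may have memorized (Lemma 2). We then delete all other permanent rules of that layer without noticeably changing the learner's behavior (Lemmas 3 and 4). At the end, only a few features carry any signal. A small shift of the hidden variables flips the label and leaves all of those features unchanged (Lemma 7).

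### 4.2 Comparison with Upper Bounds

On the instances of Theorem 3, the Perceptron makes at most $\|\theta_*\|_2^2\max\|x\|_2^2\le k^2d^{6/5}$ mistakes. Its weights are polynomially bounded integers, so it uses $O(d\log d)$ bits. Hence the exponent $1/11$ cannot be raised above $1$.

There are at most $(d+1)^k$ candidates for $\theta_*$. Moving to the next candidate after each mistake uses $O(k\log d)$ bits. Hence $\log k$ cannot be replaced by anything larger than order $k$.

We do not close either gap. The constants are not optimized, and the theorem is asymptotic. The distribution of action sets changes over time, and we make no claim about i.i.d. action sets.

## 5 Conclusion

A sparse linear model can be cheap to store and still require memory polynomial in $d$ to learn in polynomially many rounds. Feature feedback removes this requirement, provided that it points to the true features and contains few false marks per round. It remains open whether nearly linear memory is necessary, and whether small memory forces $d^{\Omega(k)}$ rounds.

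## Appendix A. The Hard Instance

### A.1 Parameters and network

Let
$$w=\lfloor d^{1/550}\rfloor,\qquad H=\lfloor(\log k)/4000\rfloor,\qquad \Delta=3000 .$$
Since $d\ge k\ge k_0$, a large $k_0$ makes $w$ exceed any required absolute constant. It also ensures
$$H\ge1,\qquad 2\Delta^H\le k,\qquad 2\cdot1000^{H+1}\le w,\qquad M\le2w^{50}.\tag{1}$$
The third inequality uses $1000^H\le d^{1/579}$. Define
$$m=w^{51},\quad B=w^{53},\quad Q=w^{166},\quad D=w^{277},\quad V=[\Delta]\times[w^{52}],\quad \Omega=[w^{219}].$$
Let $\Sigma$ be the set of integers of absolute value at most $(\Delta+1)B$. Then $|V|\le w^{53}$ and $|\Sigma|\le w^{54}$. Elements of $V$ are called *nodes*.

**Lemma 1.** *One can assign to each $(u,\omega)\in V\times\Omega$ a set $\Gamma(u,\omega)$ of $\Delta$ nodes so that any $s\le21m$ distinct pairs together cover at least $0.9\Delta s$ nodes.*

*Proof.* Let each pair choose one uniform node from each of the $\Delta$ parts of $V$. Fix $s$ pairs and expose their choices in order. Each choice repeats an earlier one with conditional probability at most $s/w^{52}\le21/w$. So at least $\Delta s/10$ repeats occur with probability at most $2^{\Delta s}(21/w)^{300s}$. There are at most $w^{272s}$ sets of $s$ pairs. For large $w$, the union bound over these sets and over $s\ge1$ is below one. ∎

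Fix such an assignment. A *rule of layer* $h\in[H]$ is a triple $(h,u,\omega)$ with $u\in V$ and $\omega\in\Omega$. Its *children* are the nodes in $\Gamma(u,\omega)$. There is also a *terminal rule* $(H+1,u)$ for each $u\in V$.

The set $\mathcal R$ of all rules has size at most $w^{273}$. Give each rule a block of $D$ coordinates. This uses at most $w^{550}\le d$ coordinates, and the remaining ones are always zero.

### A.2 The environment

A *table* is an array in $\Omega^{V\times[Q]}$, with one row per node. To *plant* a map $\pi:V\to\Omega$ in a table, overwrite one uniformly random entry of each row $u$ by $\pi(u)$, independently across rows.

For $0\le h\le H$, divide the rounds $1,\dots,w^H$ into consecutive *$h$-epochs* of length $w^{H-h}$. Each $(h-1)$-epoch consists of $w$ many $h$-epochs, and an $H$-epoch is a single round.

> **Algorithm 2 (Environment).**
> 1. Draw independent uniform secrets $\pi_1,\dots,\pi_H:V\to\Omega$ and $z:\mathcal R\to[D]$.
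> 2. For $h\in[H]$, at the start of every $h$-epoch, draw a fresh uniform table and plant $\pi_h$ in it. During that epoch, the rule $(h,u,\omega)$ is *active* if $\omega$ occurs in row $u$. Terminal rules are always active.
> 3. In each round, draw a uniform sign $\sigma$ and put $\xi_{1,u_0}=\sigma$, where $u_0$ is a fixed node. Draw all other $\xi_{h,u}$, for $h\le H+1$ and $u\in V$, independently and uniformly from $\{-B,\dots,B\}$.
> 4. Give the rule $(h,u,\omega)$ the value $\xi_{h,u}-\sum_{u'\in\Gamma(u,\omega)}\xi_{h+1,u'}$. Give the terminal rule $(H+1,u)$ the value $\xi_{H+1,u}$.
> 5. Fill all blocks of a vector $x$ with independent uniform elements of $\Sigma$. For each active rule $r$, overwrite coordinate $(r,z(r))$ by the value of $r$.
> 6. Offer $\{x,-x\}$, with rewards $\sigma$ and $-\sigma$. After the learner acts, mark the coordinates $(r,z(r))$ of all active rules.

These rewards come from one fixed sparse vector. Let $e_r$ be the unit vector at coordinate $(r,z(r))$, and define
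$$\theta^{H+1,u}=e_{(H+1,u)},\qquad \theta^{h,u}=e_{(h,u,\pi_h(u))}+\sum_{u'\in\Gamma(u,\pi_h(u))}\theta^{h+1,u'}.\tag{2}$$
Every rule in (2) is active in every round. Downward induction gives $\langle x,\theta^{h,u}\rangle=\xi_{h,u}$. Hence $\theta_*=\theta^{1,u_0}$ satisfies $\langle x,\theta_*\rangle=\sigma$ and $\|\theta_*\|_1=1+\Delta+\dots+\Delta^H\le k$.

Also $\|x\|_\infty\le w^{54}\le d^{1/10}$. The marks contain the support of $\theta_*$, and their number is at most $(H+1)|V|Q\le w^{220}\le d^{2/5}$. So every realization has the properties listed in Theorem 3.

In the proof we tell the learner which action is $x$. We also allow the feedback after each round to include *any function of the current tables and $z$*.

## Appendix B. Proof of Theorem 3

We establish four facts and then combine them.

1. A short memory pins down only a few entries of a secret.
2. The other entries cannot be learned from a few tables.
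3. The real experiment is therefore close to one in which those entries are never planted.
4. In that experiment the label is hidden.

### B.1 Separating the memorized entries

Call a random map $\pi:U\to\Psi$ between finite sets *spread* if
$$\Pr(\pi|_I=a)\le(w/|\Psi|)^{|I|}\qquad\text{for all }I\subseteq U\text{ and }a\in\Psi^I .$$
Restrictions of spread maps are spread.

**Lemma 2.** *Let $\pi:U\to\Psi$ be uniform and independent of $Y$. Let $L$ be jointly distributed with them in any way, with $Y$ and $L$ finitely valued. There is a function $\Lambda$ of $(Y,L,\pi)$ such that:*

1. *$(Y,L,\Lambda)$ determines a set $F\subseteq U$ and the values $\pi|_F$.*
2. *Given $(Y,L,\Lambda)$, the map $\pi|_{U\setminus F}$ is spread.*
3. *For every set $\mathcal L$ and every $n$, $\ \Pr(|F|>n,\ L\in\mathcal L)\le|\mathcal L|\,w^{-n}$.*

*Proof.* Fix $Y=y$ and $L=l$. Let $\mu$ be the conditional law of $\pi$, and start with $X$ equal to its support. Choose an inclusion-maximal set $F$ for which some $a$ satisfies
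$$\mu(\pi|_F=a\mid X)\ge(w/|\Psi|)^{|F|}.$$
The empty set qualifies, so such an $F$ exists. Make $X\cap\{\pi|_F=a\}$ a cell, remove it from $X$, and repeat until $X$ is empty. Let $\Lambda$ be the index of the cell containing $\pi$. Item 1 is immediate. Item 2 follows from maximality.

For item 3, consider the first step with $|F|>n$, if there is one. All cells with $|F|>n$ lie in the set $X$ of that step, and
$$\mu(X)\,(w/|\Psi|)^{|F|}\le\mu(\pi|_F=a)\le\frac{|\Psi|^{-|F|}}{\Pr(L=l\mid Y=y)} .$$
Thus $\mu(X)\Pr(L=l\mid Y=y)\le w^{-n}$. Sum over $l\in\mathcal L$ and average over $y$. ∎

### B.2 Spread entries stay hidden

**Lemma 3.**

*(a) Let $U\subseteq V$ and let $\pi:U\to\Omega$ be spread. Planting $\pi$ in an independent uniform table with row set $U$ gives a table that is $w^{-56}$-close to uniform.*

*(b) Let $|U|\le w^{220}$, let $z:U\to[D]$ be spread, and fix values $a_r\in\Sigma$ for $r\in U$. In an independent uniform array in $\Sigma^{U\times[D]}$, overwrite each entry $(r,z(r))$ by $a_r$. The result is $w^{-1}$-close to uniform.*

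*Proof.* If $\pi,\pi'$ are independent copies of a spread map into $\Psi$, then for $\alpha\ge0$,
$$\mathbb E\prod_{u\in U}\big(1+\alpha\mathbf 1[\pi(u)=\pi'(u)]\big)=\sum_{I\subseteq U}\alpha^{|I|}\Pr(\pi|_I=\pi'|_I)\le e^{\rho},\qquad \rho=\frac{\alpha w|U|}{|\Psi|}.\tag{3}$$
If a likelihood ratio has second moment at most $e^\rho$ with $\rho\le1$, the total variation distance is at most $\frac12\sqrt{e^\rho-1}\le\sqrt\rho$.

In (a), given $\pi$, the likelihood ratio of a table $A$ against the uniform law is
$$\prod_{u\in U}\frac{|\Omega|}{Q}\,\#\{i:A(u,i)=\pi(u)\}.$$
Under the uniform law the rows are independent. The product of the row-$u$ factors for $\pi$ and $\pi'$ has mean
$$\frac{Q-1}{Q}+\frac{|\Omega|}{Q}\,\mathbf 1[\pi(u)=\pi'(u)].$$
So (3) with $\alpha=|\Omega|/Q$ bounds the second moment of the averaged ratio. Here $\rho=w|U|/Q\le w^{-112}$.

In (b), the ratio given $z$ is $\prod_r|\Sigma|\,\mathbf 1[x_{r,z(r)}=a_r]$. The product of the row-$r$ factors for $z$ and $z'$ has mean $|\Sigma|$ if $z(r)=z'(r)$, and mean $1$ otherwise. Apply (3) with $\alpha=|\Sigma|$. Then $\rho\le w^{54+1+220-277}=w^{-2}$. ∎

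A table looks uniform, but it still contains information about $\pi$. The next lemma shows that almost none of this information survives compression to $M$ bits.

**Lemma 4.** *Let $\pi$ be as in Lemma 3(a). Let $A$ be a uniform table with $\pi$ planted in it, and let $N$ be a uniform table independent of $\pi$. For every randomized map $\phi$ into $\{0,1\}^M$, the pairs $(\pi,\phi(A))$ and $(\pi,\phi(N))$ are $4w^{-2}$-close.*

*Proof.* Put $s=w^{54}$. Plant $s$ independent copies $\pi^1,\dots,\pi^s$ of $\pi$, one after another, in a uniform table. Call the result $\bar A$.

Planting a fresh copy is a Markov kernel that moves the uniform law by at most $w^{-56}$. Hence planting up to $s$ copies gives a table that is $w^{-2}$-close to uniform.

The copies are independent, so their mutual informations with the output satisfy
$$\sum_{i=1}^sI\big(\pi^i;\phi(\bar A)\big)\le I\big(\pi^1,\dots,\pi^s;\phi(\bar A)\big)\le M\log2 .$$
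Choose $i$ with the smallest term. By Pinsker's inequality and (1), the law of $(\pi^i,\phi(\bar A))$ is within $\sqrt{M/(2s)}\le w^{-2}$ of the product of its marginals. So this pair is $2w^{-2}$-close to $(\pi,\phi(N))$.

The probability that another copy uses one of the positions of $\pi^i$ is at most $s|U|/Q\le w^{-2}$. Outside this event, $\bar A$ is unchanged if $\pi^i$ is planted last. The table built from the other $s-1$ copies is independent of $\pi^i$ and its positions, and is $w^{-2}$-close to uniform. Thus $(\pi^i,\bar A)$ is $2w^{-2}$-close to $(\pi,A)$. Apply $\phi$ and use the triangle inequality. ∎

### B.3 Removing the secrets one layer at a time

Fix the learner's random string and a round $t\le w^H$. Write $\pi_{H+1}=z$. Let $S_h$ be the learner's state at the start of the $h$-epoch containing $t$. For $h\ge1$, let $A_h$ be the table of that epoch. The state $S_0$ is constant.

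After drawing the secrets, we can generate the decision in round $t$ in $H+1$ stages.

- **Stage $h\le H$.** Starting from $S_{h-1}$, run the $h$-epochs of the current $(h-1)$-epoch that end before round $t$. There are fewer than $w$ of them. This gives $S_h$. Then draw $A_h$.
- **Stage $H+1$.** Draw $\sigma$, $\xi$ and $x$ for round $t$. The learner chooses a sign from $(S_H,x)$. It *succeeds* if that sign is $\sigma$.

An entire $h$-epoch can be simulated from its initial state, its own table, the tables $A_1,\dots,A_{h-1}$, the secrets $\pi_{h+1},\dots,\pi_{H+1}$, and fresh randomness. This is because the rewards are $\pm\sigma$, and the other feedback depends only on the tables and $z$. Consequently, *stage $h\le H$ uses $\pi_h$ only to draw tables of layer $h$, and later stages do not use $\pi_h$ at all.*

We now define *ideal* versions of the stages, in order. Ideal stage $i$ produces a set $F_i$. For $i\le H$, let $N_i$ be the fresh randomness used to draw $A_i$, namely the uniform table and the planting positions.

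Suppose stages $1,\dots,h-1$ are ideal. Put
$$Y_h=(\pi_{h+1},\dots,\pi_{H+1},\,N_1,\dots,N_{h-2}),\qquad L_h=\big(S_{h-1},\,(F_i,\pi_i|_{F_i})_{i<h}\big).$$
The secret $\pi_h$ is uniform and independent of $Y_h$. Apply Lemma 2 to obtain $\Lambda_h$ and $F_h$. For $h=1$ the variable $L_1$ is constant, and we take $F_1=\emptyset$. The ideal stages differ from the real ones as follows.

- **Ideal stage $h\le H$.** Every table of layer $h$ drawn in this stage, including $A_h$, is planted only in the rows of $F_h$.
- **Ideal stage $H+1$.** Only the active rules in $F_{H+1}$ write their values into $x$.

The randomness $N_{h-1}$ is drawn after $S_{h-1}$ and $F_{h-1}$ are determined. Hence, for $h\ge2$,
$$N_{h-1}\text{ is independent of }(Y_h,L_h,\pi_h),\text{ which determines }\Lambda_h\text{ and }F_h.\tag{4}$$

**Lemma 5.** *Making all stages ideal changes the success probability by at most $(4H+1)/w$.*

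*Proof.* We switch the stages in order. Suppose the stages before $h$ are ideal and those after $h$ are real.

Condition on $(Y_h,L_h,\Lambda_h,N_{h-1})$, omitting $N_0$ when $h=1$. This fixes $S_{h-1}$, the tables $A_1,\dots,A_{h-1}$, the later secrets, $F_h$ and $\pi_h|_{F_h}$. By Lemma 2 and (4), the remaining part $\pi$ of $\pi_h$ is spread.

Let $h\le H$. Write $S^{(j)}$ and $\tilde S^{(j)}$ for the states after $j$ of the $h$-epochs in the real and ideal stage. Under our conditioning, $\tilde S^{(j)}$ is independent of $\pi$. We claim that $(\pi,S^{(j)})$ and $(\pi,\tilde S^{(j)})$ are $4jw^{-2}$-close.

This is clear for $j=0$. For the inductive step, first replace $S^{(j)}$ by $\tilde S^{(j)}$, at a cost of $4jw^{-2}$. Given the value of $\tilde S^{(j)}$, the law of $\pi$ is unchanged. The next state is a randomized $M$-bit function of the rows outside $F_h$ of a fresh table. Lemma 4 removes the planting from those rows at a cost of $4w^{-2}$. This proves the claim.

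Once the state is independent of $\pi$, Lemma 3(a) removes the planting from the same rows of $A_h$ at a cost of $w^{-56}$. So the real and ideal pairs $(S_h,A_h)$ are within
$$4(w-1)w^{-2}+w^{-56}\le4/w .$$
The later real stages depend only on this pair, the fixed variables and fresh randomness. The success probability therefore changes by at most $4/w$.

For $h=H+1$, the conditioning fixes $S_H$ and the set of active rules. Condition also on $\sigma$ and $\xi$, which are fresh. Lemma 3(b), applied to the active rules outside $F_{H+1}$, bounds the change by $1/w$. ∎

### B.4 The label is hidden in the ideal experiment

From now on all stages are ideal. Call $(h,u,\pi_h(u))$ a *retained* rule if $u\in F_h$. Every other active rule of layer $h$ comes from the uniform table in $N_h$. Call a rule *visible* if it is active and lies in $F_{H+1}$.

For $h\in[H]$, let $Z_{h+1}\subseteq V$ consist of the children of the retained rules of layer $h$, together with

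- the nodes in $F_{h+1}$, if $h<H$;
- the nodes $u$ with $(H+1,u)\in F_{H+1}$, if $h=H$.

A rule of layer $h$ is *heavy* if more than $\Delta/5$ of its children lie in $Z_{h+1}$.

**Lemma 6.** *With probability at least $1-2H/w$, every $F_h$ has size at most $m$, and every heavy active rule is retained.*

*Proof.* Put $m_h=2w^{50}\cdot1000^h$. By (1), $m_h\le m$ for $h\le H+1$.

For $i\le H$, the pair $(F_i,\pi_i|_{F_i})$ is a subset of $V\times\Omega$. It has at most $w^{273m_i}$ possible values with $|F_i|\le m_i$. So the number of values of $L_h$ in which $|F_i|\le m_i$ for all $i<h$ is at most
$$2^M\,w^{273\sum_{i<h}m_i}\le w^{m_h/2}.$$
By Lemma 2, the probability that $h$ is the first index with $|F_h|>m_h$ is at most $w^{-m_h/2}\le1/w$. Since $F_1=\emptyset$, all size bounds hold except with probability $H/w$. When they hold, $|Z_{h+1}|\le2\Delta m$ for every $h$.

Fix a value of $Z_{h+1}$ of size at most $2\Delta m$. If layer $h$ had $21m$ heavy rules, they would cover at most
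$$2\Delta m+0.8\Delta\cdot21m<0.9\Delta\cdot21m$$
nodes. This contradicts Lemma 1, so there are fewer than $21m$ heavy rules.

The set $Z_{h+1}$ is determined by $L_{h+1}$ and $F_{h+1}$. By (4), it is independent of $N_h$. The uniform table in $N_h$ therefore contains a heavy rule with conditional probability at most $21mQ/|\Omega|=21w^{-2}\le1/w$. Sum over $h\in[H]$. ∎

**Lemma 7.** *On the event of Lemma 6, there is an integer array $v=(v_{h,u})$, determined before $\sigma$ and $\xi$ are drawn, such that:*

1. *$v_{1,u_0}=2$, all entries lie in $[-2,2]$, and at most $H\Delta m$ other entries are nonzero.*
2. *Replacing $\xi$ by $\xi+v$ does not change the value of any visible rule.*

*Proof.* Set $v_{1,u_0}=2$ and set the rest of layer 1 to zero. Given layer $h$, we construct layer $h+1$ so that it vanishes on $Z_{h+1}$ and
$$v_{h,u}=\sum_{u'\in\Gamma(u,\omega)}v_{h+1,u'}\qquad\text{for every visible rule }(h,u,\omega).\tag{5}$$

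For a retained rule, both sides will be zero. Indeed, layer 1 has no retained rules. For $h\ge2$, the node $u$ lies in $F_h\subseteq Z_h$ and the children lie in $Z_{h+1}$.

There are at most $m$ other visible rules in layer $h$, and none is heavy. Any $s\ge1$ of them have $\Delta s$ rule–child incidences and cover at least $0.9\Delta s$ nodes. So at least $0.8\Delta s$ nodes are covered exactly once. Some rule thus has at least $0.8\Delta$ children that it shares with none of the others, and at least $0.6\Delta$ of these lie outside $Z_{h+1}$.

Place that rule last and repeat with the remaining rules. This orders the rules so that each has $0.6\Delta$ designated children that lie outside $Z_{h+1}$ and are not children of an earlier rule.

Start with layer $h+1$ equal to zero and process the rules in this order. To satisfy (5), the designated children of the current rule must sum to an integer of absolute value at most
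$$2+2\cdot0.4\Delta\le2\cdot0.6\Delta .$$
This can be arranged with integer values in $[-2,2]$, and it does not disturb any earlier equation. At most $\Delta m$ entries of layer $h+1$ become nonzero.

Finally, the node of every visible terminal rule lies in $Z_{H+1}$, where $v$ vanishes. ∎

### B.5 Proof of main result

*Proof of Theorem 3.* In the ideal experiment, condition on everything determined before $\sigma$ and $\xi$ are drawn for round $t$. Suppose the event of Lemma 6 holds. The vector $x$ depends on $(\sigma,\xi)$ only through the values of the visible rules.

Adding $v$ changes $\sigma$ from $-1$ to $+1$ and preserves those values. It changes the joint law of the other entries of $\xi$ by at most
$$H\Delta m\cdot\frac{2}{2B+1}\le\frac{H\Delta}{w^2}\le\frac1w .$$
So the laws of $x$ under $\sigma=-1$ and $\sigma=+1$ are $w^{-1}$-close. The learner succeeds with conditional probability at most $\frac12+\frac1w$.

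By Lemmas 5 and 6, its success probability in the real experiment is at most
$$\frac12+\frac1w+\frac{2H}w+\frac{4H+1}w\le\frac12+\frac{8H}w .$$
This holds for every round $t\le w^H$ and every value of the random string. A failure costs regret $2$. For all $T\le w^H$ we get
$$\mathbb E R_T\ge\Big(1-\frac{16H}{w}\Big)T\ge\big(1-d^{-1/600}\big)T,$$
provided $k_0$ is large enough. Also $w^H\ge d^{c\log k}$ for an absolute constant $c>0$.

Algorithm 2 draws $\theta_*$, the action sets and the marks independently of the learner. Hence some fixed realization has at least this expected regret. Appendix A.2 shows that it has the stated properties. ∎

*Proof of Corollary 3.* In (2), replace $\pi_h(u)$ by the first entry of row $u$ in the current table of layer $h$. Let $\theta_t$ be the resulting vector at $(1,u_0)$. All its rules are active, so $\langle x,\theta_t\rangle=\sigma$, and $\|\theta_t\|_1\le k$ as before. It is a function of the current tables and $z$, so the proof above already allows it as feedback. ∎

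## Appendix C. Proof of Theorem 2

We may assume $T\ge T_0$, since the regret of a round is at most $2$. By a Chernoff bound, a given relevant feature is missed in the first $T_0$ rounds with probability at most $e^{-pT_0/8}\le1/(dT)$. So all relevant features are found except with probability $1/T$. We always have $q\le\bar q$. By Chebyshev's inequality, step 5 is triggered with probability at most $1/T$.

Suppose all relevant features are found. Rounding an action $x$ to $\tilde x$ changes its inner product with $\theta_*$ by at most $1/T$. The rounded reward is therefore $\langle\tilde x_t,\theta_*\rangle+\eta_t+\zeta_t$ with $|\zeta_t|\le2/T$. The terms $\zeta_s$ move the ridge estimate, in the $G_t$-norm, by
$$\Big\|\sum_s\zeta_s\tilde x_s\Big\|_{G_t^{-1}}\le\Big(\sum_s\zeta_s^2\Big)^{1/2}\le2 .$$
Moreover, $\sqrt\lambda\|\theta_*\|_2\le1$ and $\log\det(G_T/\lambda)\le q\log(1+Td^4)$. Theorem 1 with $\delta=1/T$ thus gives $\|\hat\theta_t-\theta_*\|_{G_t}\le\beta$ for all $t$, except with probability $1/T$.

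Outside the three failure events, the optimistic choice in step 4 has regret at most
$$\frac2T+2\beta\min\big\{1,\|\tilde x_t\|_{G_{t-1}^{-1}}\big\}$$
in each round after $T_0$. Cauchy–Schwarz and Theorem 1 give
$$R_T\le2T_0+2+2\beta\sqrt{2Tq\log(1+Td^4)} .$$
The failure events add at most $6$ to the expected regret.

The algorithm stores $q$ feature indices and $O(q^2)$ numbers. Each number is bounded by a polynomial in $dT$ and lies on a fixed grid of inverse-polynomial spacing. It therefore takes $O(\log(dT))$ bits. ∎
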